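# Limit Distributions for Smooth Total Variation without Moment Conditions, with Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian smoothing makes total variation (TV) a usable measure of empirical approximation error. Goldfeld and Kato showed that $\sqrt n$ times the smooth TV distance between a distribution $P$ on $\mathbb R^d$ and its empirical measure has a limit distribution exactly when $P$ satisfies an integrability condition. We show that this condition concerns only the mean. After centering, the statistic converges in distribution for every $P$, and the limit is a renormalized $L^1$ norm of a Gaussian process. We give a finite-sample error bound whose constant depends only on $d$. Under a bounded $s$-th moment, the worst-case 2-Wasserstein error is of exact order $n^{-s/(2(s+d))}$, for every $s>0$. For the original uncentered statistic it is of exact order $n^{-(s-d)/(2(s+d))}$ when $s>d$. Both errors are of order $n^{-1/2}$ under bounded support.

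## I. Introduction

The TV distance $\delta_{\mathsf{TV}}$ is a basic measure of discrepancy in statistics, information theory and machine learning. It is hard to use with data, because an atomless distribution is at distance one from each of its empirical measures. Convolution with $\mathcal N_\sigma=\mathcal N(0,\sigma^2\mathrm I_d)$ removes this difficulty [2]. Let $P_n$ be the empirical measure of i.i.d. $X_1,\dots,X_n\sim P$. We study
$$T_n:=\sqrt n\,\delta_{\mathsf{TV}}(P_n*\mathcal N_\sigma,P*\mathcal N_\sigma).$$

Let $\varphi_\sigma$ be the density of $\mathcal N_\sigma$, and let $B=B_P$ be the continuous centered Gaussian process with covariance
$$\kappa(x,y)=\mathsf{Cov}_P\big(\varphi_\sigma(x-\cdot),\varphi_\sigma(y-\cdot)\big),\qquad v(x):=\kappa(x,x).$$
Goldfeld and Kato [1, Theorem 1] proved that $T_n\xrightarrow{d}\frac12\int|B|$ if
$$\int_{\mathbb R^d}\sqrt{v(x)}\,dx<\infty,\tag{1}$$
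and they showed that $T_n$ is not tight otherwise. Two-sample and alternative versions, also based on weak convergence in $L^1$, appear in [3]. Hore and Barber [4] give consistency and confidence bounds for arbitrary $P$. To our knowledge, no limit law was known when (1) fails, and no rate of convergence to the limit was known when it holds.

This paper provides both. We prove that $T_n-\mathbb ET_n$ has a limit distribution for every $P$. This cannot follow from the central limit theorem (CLT) in $L^1$, which is equivalent to (1). Instead we construct a coupling whose errors, after centering, add in squares across regions of space. The same coupling quantifies the theorem of [1]. The resulting rates are optimal over moment classes, with no logarithmic gap.

The closest work on centered statistics concerns vanishing bandwidths. Mason, and Giné, Mason and Zaitsev [5], proved asymptotic normality of the centered $L^1$ deviation of a kernel estimator. Their result covers every density on $\mathbb R$, for compactly supported kernels and bandwidths $h\to0$ with $nh^2\to\infty$. Zaitsev [6] obtained rates in that setting. At fixed $\sigma$ the limit depends on $P$ and is in general not normal. Our bound covers both regimes. For the smooth 1-Wasserstein distance, rates of distributional approximation were given in [7].

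Several tools are borrowed. Poissonization for $L^1$ statistics is used in [5], [8]. The split into cells of mass above and below $1/n$ appears in [9], and counts are perturbed by uniform noise in [10]. We also use Talagrand's transport inequality [11]. The main new steps are an entropy bound that removes the Poissonization at the optimal rate, and a variance bound for the coupling error under the resulting conditioning (Steps 3 and 5 in Section III-B).

The results separate two effects of heavy tails. Such tails slow the decay of the expected smooth TV distance. The fluctuations around that expectation, however, always have order $n^{-1/2}$ and are governed by the same Gaussian process.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $L^1(\mathbb R^d)$ norm. For a random variable or vector, $\|\xi\|_2=(\mathbb E\|\xi\|^2)^{1/2}$, and $\|\xi\|_{2,\mathbb Q}$ is this norm under a measure $\mathbb Q$. The 2-Wasserstein distance between laws is $\mathsf W_2$, and $\mathsf D$ is relative entropy. Unless stated otherwise, $c,C>0$ depend only on $d$. Set $q=P*\varphi_\sigma$ and $S_n=\sqrt n(P_n*\varphi_\sigma-q)$, so that $T_n=\frac12\|S_n\|_1$.

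## II. Limit Distribution Results

The proofs use two auxiliary couplings, which are derived in the Appendix.

### A. Arbitrary Distributions

When (1) fails, $\mathbb E\|B\|_1=\infty$. The centered norm nevertheless exists.

**Lemma 1** (Renormalized $L^1$ norm). *For every $P$ and $\sigma>0$, the limit*
$$L_P:=\lim_{r\to\infty}\frac12\int_{\|x\|\le r}\big(|B(x)|-\mathbb E|B(x)|\big)\,dx$$
*exists in mean square. Its variance is at most $1/4$, and is positive unless $P$ is a point mass. Under (1), $L_P=\frac12(\|B\|_1-\mathbb E\|B\|_1)$.*

For $z\in\mathbb Z^d$, let $p_z=P(\sigma z+[0,\sigma)^d)$, and define
$$\alpha_n^2=\sum_z\Big(p_z\wedge\frac1n\Big)\log^d(e+np_z),\qquad \beta_n=\sum_z\Big(p_z\wedge\frac1n\Big)^{1/2}.$$

**Theorem 1** (Limit distribution for every $P$). *For every probability measure $P$ on $\mathbb R^d$, $\sigma>0$ and $n\ge1$, the sample and the process $B$ can be coupled so that*
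$$\|T_n-\mathbb ET_n-L_P\|_2\le C\alpha_n,\tag{2a}$$
$$\big\|\,\|S_n-B\|_1\big\|_2\le C\beta_n,\tag{2b}$$
*where $C$ depends only on $d$. For fixed $P$ and $\sigma$ we always have $\alpha_n\to0$, and hence*
$$T_n-\mathbb ET_n\xrightarrow{d}L_P,\qquad \mathsf{Var}(T_n)\to\mathsf{Var}(L_P).$$
*Moreover, $\beta_n\to0$ if and only if (1) holds.*

Since $|T_n-\frac12\|B\|_1|\le\frac12\|S_n-B\|_1$, the bound (2b) recovers the limit theorem of [1] under the same hypothesis, with an error bound.

### B. Optimal Rates and Vanishing Smoothing

Let $\mathcal P_s=\{P:\int\|x\|^s\,dP\le1\}$.

**Proposition 1** (Sharpness of Theorem 1). *Fix $d$ and $\sigma$. As $n\to\infty$, with constants depending on $d,\sigma,s$,*
$$\sup_{P\in\mathcal P_s}\mathsf W_2(T_n-\mathbb ET_n,\,L_P)\asymp n^{-\frac{s}{2(s+d)}}\qquad(s>0),$$
$$\sup_{P\in\mathcal P_s}\mathsf W_2\big(T_n,\tfrac12\|B\|_1\big)\asymp n^{-\frac{s-d}{2(s+d)}}\qquad(s>d).$$
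*Over distributions supported in the unit ball, both suprema are of order $n^{-1/2}$.*

These are worst-case statements, and an individual $P$ may have a faster rate. The logarithm in $\alpha_n$ does not affect them. We do not know whether it can be removed from (2a).

Because the constant in Theorem 1 does not depend on $\sigma$, the smoothing may vary with $n$.

**Corollary 1** (Vanishing smoothing). *If $P$ has a Lebesgue density, $\sigma=\sigma_n\to0$ and $n\sigma_n^d\to\infty$, then $T_n-\mathbb ET_n\xrightarrow{d}\mathcal N(0,V_d)$, where*
$$V_d=\frac1{2\pi}\sum_{m\ge1}\binom{2m}{m}\frac{(2m)^{-d/2}}{4^m(2m-1)^2}.$$

This is the Gaussian-kernel counterpart of the CLT in [5]. For $d=1$ it requires $nh\to\infty$ in place of $nh^2\to\infty$.

## III. Proofs

Except in Section III-D, we rescale to $\sigma=1$ and write $\varphi=\varphi_1$. We use the Efron–Stein inequality in the form $\mathsf{Var}(F)\le\sum_i\mathbb E(F-F_i)^2$, where $F$ is a function of independent inputs and $F_i$ does not depend on the $i$-th input. In particular, $\mathsf{Var}(T_n)\le1/4$.

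### A. Proof of Lemma 1

The Hermite expansion $|u|=\sqrt{2/\pi}+\sum_{k\ge2}a_k\mathrm{He}_k(u)$ contains only even $k$, and
$$(2m)!\,a_{2m}^2=\frac2\pi\binom{2m}m\frac{4^{-m}}{(2m-1)^2},\qquad\sum_{k\ge2}k!\,a_k^2=1-\frac2\pi.$$
Therefore centered jointly Gaussian $\xi,\xi'$ with correlation $\rho$ satisfy
$$0\le\mathsf{Cov}(|\xi|,|\xi'|)\le(1-2/\pi)\,|\rho|\,|\mathsf{Cov}(\xi,\xi')|,\tag{3}$$
and the first inequality is strict if $\rho\ne0$. Since $\int\varphi=1$,
$$\int|\kappa(x,y)|\,dy\le2q(x).\tag{4}$$
For a bounded Borel set $E$ it follows that
$$\mathsf{Var}\Big(\int_E|B|\Big)\le\int_Eq.\tag{5}$$
This gives the Cauchy property and the bound $1/4$. If $P$ is not a point mass, then $v(x)>0$ for some $x$. By continuity $\kappa>0$ near $(x,x)$, so (3) gives $\mathsf{Var}(L_P)>0$. The last assertion follows from monotone convergence. ∎

### B. Proof of Theorem 1

Put $w_z(x)=e^{-\|x-z\|^2/4}$. For $y$ in the cube $z+[0,1)^d$ we have $\varphi(x-y)\le Cw_z(x)$, so $\sqrt v\le C\sum_z\sqrt{p_z}\,w_z$. Conversely, on that cube, $c\sqrt{p_z}\le\sqrt{P*\varphi^2}\le\sqrt v+q$. Thus (1) is equivalent to $\sum_z\sqrt{p_z}<\infty$. In that case $\beta_n\to0$ by dominated convergence, and otherwise $\beta_n=\infty$.

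The function $\ell(u)=(u\wedge1)\log^d(e+u)$ satisfies $\ell(u)\le Cu$, and $\ell(u)\le\eta u+C_\eta$ for each $\eta>0$. Use the second bound for cubes meeting the ball of radius $r$ and the first for the others. In the original units, this gives
$$\alpha_n^2\le C\,P(\|X\|>r)+\eta+C_\eta(2r/\sigma+2)^d/n.\tag{6}$$
Hence $\alpha_n\to0$. It remains to prove (2a) and (2b).

Call a cube *sparse* if $np_z<1$ and *dense* otherwise. There are at most $n$ dense cubes. Let $\pi_0$ be the total mass of the sparse cubes.

If $\pi_0>1/2$, any coupling works. Indeed, $\alpha_n^2\ge1/2$, while the left side of (2a) is at most one. Also $\beta_n\ge\sqrt n\,\pi_0\ge\sqrt n/2$, so the left side of (2b) is at most
$$2\int\sqrt v\le C\sum_z\sqrt{p_z}\le C(\beta_n+\sqrt n)\le C\beta_n.$$
Assume from now on that $\pi_0\le1/2$. The argument has five steps.

**Step 1: Independent blocks.** List each dense cube twice, giving each copy half of its mass. Order the copies so that their masses satisfy $\pi_1\le\dots\le\pi_K$. Let $\mu_j$ be $P$ conditioned on the $j$-th listed cube, and let $w_j$ be the corresponding $w_z$. Let $\mu_0$ be $P$ conditioned on the union of the sparse cubes; omit index $0$ if $\pi_0=0$. Then
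$$P=\sum_{j=0}^K\pi_j\mu_j,\qquad\pi_j\le\tfrac12,\qquad2\le K\le2n,\qquad\sqrt{K/n}\le2(\alpha_n\wedge\beta_n).$$
Set $\lambda_j=n\pi_j$ and $q_j=\mu_j*\varphi$.

Under a measure $\mathbb P$, construct independent blocks $\omega_0,\dots,\omega_K$ as follows. Draw $\xi_j\sim\mathcal N(0,1)$. With $\tau_j$ the map of Lemma 2 for $\lambda=\lambda_j$, define an integer $N_j$ and $U_j\in[-\frac12,\frac12)$ by
$$N_j+U_j=\lambda_j+\sqrt{\lambda_j}\,\tau_j(\xi_j).$$
Then $N_j$ is Poisson$(\lambda_j)$, $U_j$ is uniform, and the two are independent.

Given $\xi_j$, draw i.i.d. points $X_{j1},\dots,X_{jN_j}\sim\mu_j$ and a copy $B_j$ of $B_{\mu_j}$. Couple them by Lemma 4, translated to the relevant cube, if $j\ge1$, and take them independent if $j=0$. The conditional law of $B_j$ does not depend on $\xi_j$, so $B_j$ is independent of $\xi_j$. Define
$$A_j=\sum_{i\le N_j}\varphi(\cdot-X_{ji})-\lambda_jq_j,\qquad A_j'=\sqrt{\lambda_j}\,(B_j+\xi_jq_j),\qquad e_j=A_j-A_j'.$$
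Both $A_j(x)$ and $A_j'(x)$ have second moment $\lambda_j\,\mu_j*\varphi^2(x)$. For $j\ge1$, write
$$e_j=\Big[\sum_{i\le N_j}\big(\varphi(\cdot-X_{ji})-q_j\big)-\sqrt{N_j}B_j\Big]+\big(\sqrt{N_j}-\sqrt{\lambda_j}\big)B_j+\big(N_j-\lambda_j-\sqrt{\lambda_j}\xi_j\big)q_j.$$
Apply Lemma 4 to the first term, $\mathbb E(\sqrt{N_j}-\sqrt{\lambda_j})^2\le1$ to the second, and Lemma 2 to the third. Together with the second moments above, this gives
$$\|e_j(x)\|_2\le Cw_j(x),\qquad\|A_j'(x)\|_2\le C\sqrt{\lambda_j}\,w_j(x)\qquad(j\ge1),\tag{7}$$
$$\|e_0(x)\|_2\le C\sum_{z\text{ sparse}}\sqrt{np_z}\,w_z(x).\tag{8}$$

**Step 2: Recovering a sample of size $n$.** Put $N=\sum_jN_j$, $U=\sum_jU_j$ and
$$H=\frac{N+U-n}{\sqrt n}=\sum_j\sqrt{\pi_j}\,\tau_j(\xi_j).$$
Let $I=[-\frac1{2\sqrt n},\frac1{2\sqrt n}]$, $\mathcal E=\{H\in I\}$ and $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)$.

The variable $U$ is symmetric, independent of $N\sim\text{Poisson}(n)$, and has variance at most $(K+1)/12\le n/4$. Hence $\mathbb P(-\sqrt n\le U\le0)\ge3/8$. By Stirling's formula, $\mathbb P(N=k)\ge c/\sqrt n$ for $n\le k\le n+\sqrt n+1$. Therefore
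$$\mathbb P(\mathcal E)\ge c/\sqrt n.\tag{9}$$

Let $\mathcal J$ be a set of indices with $t=\sum_{j\notin\mathcal J}\pi_j>0$. Given $(\omega_j)_{j\in\mathcal J}$ and all the $U_j$, the event $\mathcal E$ confines the Poisson$(nt)$ variable $\sum_{j\notin\mathcal J}N_j$ to at most two values. Its conditional probability is thus at most $C/\sqrt{nt}$. By (9), every nonnegative function $F$ of $(\omega_j)_{j\in\mathcal J}$ satisfies
$$\mathbb E_{\mathbb Q}F\le Ct^{-1/2}\,\mathbb E_{\mathbb P}F.\tag{10}$$

In particular, (7) and (8) also hold under $\mathbb Q$. Further, the indices split into three groups of mass at most $1/2$: index $0$, the first copies, and the second copies. Applying (10) to each group shows that, for $\mathbb P$-centered variables $F_j(\omega_j)$,
$$\mathbb E_{\mathbb Q}\Big(\sum_jF_j\Big)^2\le C\sum_j\mathbb E_{\mathbb P}F_j^2.\tag{11}$$

Under $\mathbb P$, the pooled points form a Poisson process of intensity $nP$ that is independent of $U$. The event $\mathcal E$ depends only on $(N,U)$. So under $\mathbb Q$, given $N$, the pooled points in random order are i.i.d. with law $P$. Append further independent draws from $P$ and retain the first $n$ points. This is our sample.

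With $A=\sum_jA_j$ we have $\|\sqrt nS_n-A\|_1\le|N-n|\le|U|+\frac12$. By (11),
$$\big\|\,\|S_n-A/\sqrt n\|_1\big\|_{2,\mathbb Q}\le C\sqrt{K/n}.\tag{12}$$

**Step 3: Recovering the Gaussian process.** Write $\xi_j=b_j+\sqrt{\pi_j}Z$, where $Z=\sum_j\sqrt{\pi_j}\xi_j$. Under $\mathbb P$, the variable $Z$ is standard normal and independent of $b$. The law $\gamma$ of $b$ is the standard Gaussian measure on the hyperplane orthogonal to $(\sqrt{\pi_j})_j$. Let $\nu$ be the law of $b$ under $\mathbb Q$. We claim that
$$\mathsf D(\nu\|\gamma)\le CK/n.\tag{13}$$

For fixed $b$, the map $Z\mapsto H=H(b,Z)$ is continuous and piecewise $C^1$, and its range contains $I$. Its derivative is
$$J=\sum_j\pi_j\tau_j'(\xi_j)>0.$$
Let $\psi(u)=u-1-\log u$. By Lemma 2 and (11), $\mathbb E(H-Z)^2\le CK/n$ under both $\mathbb P$ and $\mathbb Q$. By convexity, $\psi(J)\le\sum_j\pi_j\psi(\tau_j'(\xi_j))$. Using $H\in I$ under $\mathbb Q$, Lemma 2 and (10), we obtain
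$$\mathbb E_{\mathbb Q}Z^2+\mathbb E_{\mathbb Q}\psi(J)\le CK/n.\tag{14}$$

Now regard $Z$ and $J$ as functions of $(b,H)$, and let $\mathbb M=\gamma\otimes\mathrm{Unif}(I)$. By a change of variables, the $\mathbb Q$-law of $(b,H)$ has density $ae^{-Z^2/2}/J$ with respect to $\mathbb M$. Here $a=(\sqrt{2\pi n}\,\mathbb P(\mathcal E))^{-1}\le C$ by (9). In particular, $\mathbb E_{\mathbb Q}J=a\,\mathbb E_{\mathbb M}e^{-Z^2/2}$. Data processing, the identity $-\log J=\psi(J)+1-J$ and the bound $1+\log a\le a$ give
$$\mathsf D(\nu\|\gamma)\le\log a-\mathbb E_{\mathbb Q}\log J\le\mathbb E_{\mathbb Q}\psi(J)+a\,\mathbb E_{\mathbb M}\big[1-e^{-Z^2/2}\big].$$

We split the last term according to whether $|Z|\le1$. Since $J\le2+2\psi(J)$, the part with $|Z|\le1$ equals
$$\mathbb E_{\mathbb Q}\big[J(e^{Z^2/2}-1)\mathbf 1_{|Z|\le1}\big]\le2\mathbb E_{\mathbb Q}Z^2+2\mathbb E_{\mathbb Q}\psi(J).$$
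For the other part, monotonicity gives $\mathbb M(Z>1)\le\gamma\{b:H(b,1)<\frac12\}$. For such $b$ and every $z\in[\frac34,1]$, we have $z-H(b,z)>\frac14$. Since $b$ and $Z$ are independent under $\mathbb P$,
$$\mathbb M(Z>1)\le\frac{\mathbb P(|Z-H|>1/4)}{\mathbb P(3/4\le Z\le1)}\le CK/n.$$
The same argument bounds $\mathbb M(Z<-1)$. Together with (14), this proves (13).

Talagrand's inequality [11] states that $\mathsf W_2^2(\nu,\gamma)\le2\mathsf D(\nu\|\gamma)$. Using $b$ and fresh randomness, we can therefore generate $\tilde b\sim\gamma$ with $\|b-\tilde b\|_{2,\mathbb Q}\le C\sqrt{K/n}$. Define
$$B=\sum_j\sqrt{\pi_j}\,(B_j+\tilde b_jq_j).$$
The event $\mathcal E$ depends only on the $\xi_j$. Hence, under $\mathbb Q$, the $B_j$ keep their joint law and are independent of $\tilde b$. Thus $B$ is centered Gaussian, and its covariance is $\kappa$ by the law of total covariance.

With $A'=\sum_jA_j'$, Cauchy–Schwarz gives $\|B-A'/\sqrt n\|_1\le\|b-\tilde b\|+|Z|$. Consequently,
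$$\big\|\,\|B-A'/\sqrt n\|_1\big\|_{2,\mathbb Q}\le C\sqrt{K/n}.\tag{15}$$

**Step 4: Proof of (2b).** Minkowski's inequality, with (7) and (8) under $\mathbb Q$, yields
$$\big\|\,\|A-A'\|_1\big\|_{2,\mathbb Q}\le CK+C\sum_{z\text{ sparse}}\sqrt{np_z}\le C\sqrt n\,\beta_n.$$
Combining this with (12) and (15) proves (2b).

**Step 5: Proof of (2a).** Fix $r<\infty$, and set
$$\Phi(g)=\int_{\|x\|\le r}|g|,\qquad D=\Phi(A)-\Phi(A').$$
No constant below depends on $r$. For real $u,u',y,y'$,
$$\big|\,|u+y|-|u'+y'|-|u|+|u'|\,\big|\le|y-y'|+2\big(|y'|\wedge|u-u'|\big).$$
So deleting a block $j\ge1$ from both $A$ and $A'$ changes $D$ by at most
$$\int\Big(|e_j|+2\Big(|A_j'|\wedge\sum_i|e_i|\Big)\Big).$$
This remains true if other blocks have already been deleted.

By (7) and (8), $\sum_i\|e_i(x)\|_2\le C$ for all $x$, under both $\mathbb P$ and $\mathbb Q$. Under either measure, the change therefore has $L^2$ norm at most
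$$C\int\Big(w_j+\big(\sqrt{\lambda_j}\,w_j\wedge1\big)\Big)\le Cc_j,\qquad c_j^2:=\log^d(e^d+\lambda_j).\tag{16}$$

Let $D^*$ be $D$ with block $K$ deleted, so that $\|D-D^*\|_{2,\mathbb Q}\le Cc_K$. Reveal $\omega_0,\dots,\omega_{K-1}$ in order, and take the martingale decomposition under $\mathbb P$:
$$D^*-\mathbb E_{\mathbb P}D^*=\sum_{j=0}^{K-1}d_j.$$
By independence, $\mathbb E_{\mathbb P}d_j^2\le\mathbb E_{\mathbb P}\mathsf{Var}_{\mathbb P}(D^*\mid\omega_i,\ i\ne j)$. For $j\ge1$, this is at most $Cc_j^2$ by (16).

For $j=0$, fix any continuous function $g$. Adding a Poisson point changes $\Phi(g+A_0)$ by at most one. By the Poisson Poincaré inequality [15, Theorem 18.7], its variance is at most the total intensity $\lambda_0$.

Next, $A_0'(x)$ can be represented as $\sqrt{\lambda_0}\,W(\varphi(x-\cdot))$, with $W$ isonormal on $L^2(\mu_0)$. Since $\|\varphi*(h\mu_0)\|_1\le\|h\|_{L^2(\mu_0)}$, the variable $\Phi(g+A_0')$ is a $\sqrt{\lambda_0}$-Lipschitz functional of $W$. By the Gaussian Poincaré inequality, its variance is also at most $\lambda_0$. Hence $\mathbb E_{\mathbb P}d_0^2\le4\lambda_0$, and (10) gives $\mathbb E_{\mathbb Q}d_0^2\le C\lambda_0$.

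The other $d_j$ need not be orthogonal under $\mathbb Q$, so we group them by the mass not yet revealed. Put
$$t_j=\sum_{i>j}\pi_i,\qquad\mathcal J_k=\{1\le j<K:2^{-k-1}<t_j\le2^{-k}\},\quad k\ge0.$$
For nonempty $\mathcal J_k$, let $i=\min\mathcal J_k$. The masses are nondecreasing, so $\pi_i\le t_i$ and $\sum_{j\ge i}\pi_j\le2^{1-k}$. The function $\log^d(e^d+u)/u$ is decreasing, so $c_j^2/\pi_j$ is nonincreasing in $j\ge1$. As $\sum_{j\ge1}\pi_j\ge\frac12$, it follows that
$$\sum_{j\in\mathcal J_k}c_j^2\le\frac{\sum_{j\ge i}\pi_j}{\sum_{j\ge1}\pi_j}\sum_{j\ge1}c_j^2\le2^{2-k}\sum_{j\ge1}c_j^2.$$
Apply (10) to the blocks with indices up to $\max\mathcal J_k$, and then use orthogonality under $\mathbb P$:
$$\mathbb E_{\mathbb Q}\Big(\sum_{j\in\mathcal J_k}d_j\Big)^2\le C2^{k/2}\sum_{j\in\mathcal J_k}c_j^2\le C2^{-k/2}\sum_{j\ge1}c_j^2.$$
The square roots are summable in $k$. Therefore
$$\|D-\mathbb E_{\mathbb P}D^*\|_{2,\mathbb Q}^2\le C\Big(\lambda_0+\sum_{j\ge1}c_j^2\Big)\le Cn\alpha_n^2.$$
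Together with (12) and (15), this gives $\mathsf{Var}_{\mathbb Q}\big(\Phi(S_n)-\Phi(B)\big)\le C\alpha_n^2$. The coupling does not depend on $r$. Letting $r\to\infty$ and using Lemma 1 proves (2a). ∎

### C. Proof of Proposition 1

After rescaling, the moment bound is $\sigma^{-s}$. Put $R=n^{1/(s+d)}$.

**Step 1: Upper bounds.** In this step constants may depend on $s$ and $\sigma$. Divide $\mathbb Z^d$ into dyadic shells. Shell $k\ge0$ has at most $C2^{kd}$ cubes, of total mass at most $C2^{-ks}$. By Hölder's inequality, for $0<u\le1$,
$$\sum_{z\in\text{shell }k}(np_z)^u\le C2^{kd}(R/2^k)^{u(s+d)}.$$
We have $\ell(x)\le C_ux^u$. Take a fixed $u<d/(s+d)$ when $2^k\le R$, and $u=1$ otherwise. This gives $n\alpha_n^2\le CR^d$.

If $s>d$, count the cubes when $2^k\le R$, and take $u=1/2$ otherwise. This gives $\sqrt n\beta_n\le CR^d$. For support in a fixed ball, $\sqrt n\beta_n\le C$. Theorem 1 now yields all the upper bounds, since centering does not increase $\mathsf W_2$.

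**Step 2: Lower bound for the centered statistic.** Let $\mu$ be uniform on $[0,R]^d$, and take
$$P=(1-\epsilon)\delta_0+\epsilon\mu,\qquad\epsilon=\theta R^d/n=\theta n^{-s/(s+d)},$$
where $\theta>0$ is a small constant. The $s$-th moment of $P$ is at most $\theta d^{s/2}$, which is admissible for small $\theta$. Also $\epsilon\to0$ and $n\epsilon\to\infty$.

Write $S_n=S'-\zeta_n\varphi$, where
$$\zeta_n=\frac1{\sqrt n}\sum_i(\mathbf 1_{X_i\ne0}-\epsilon),\qquad S'=\frac1{\sqrt n}\sum_i\big(\mathbf 1_{X_i\ne0}\,\varphi(\cdot-X_i)-\epsilon\,\mu*\varphi\big).$$
Likewise write $B=B'-\zeta\varphi$, where $(\zeta,B')$ is centered Gaussian with the covariance of $(\zeta_n,S')$.

We have $\mathbb E\zeta_n^2\le\epsilon$, $\mathbb ES'(x)^2\le\epsilon R^{-d}$ and $\int(\varphi\wedge R^{-d/2})\to0$. The inequality $0\le|a|+|b|-|a+b|\le2(|a|\wedge|b|)$ then gives
$$2T_n=|\zeta_n|+\|S'\|_1+o(\sqrt\epsilon),\qquad\|B\|_1=|\zeta|+\|B'\|_1+o(\sqrt\epsilon),\tag{17}$$
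with remainders measured in $\|\cdot\|_2$.

Since $\int S'=\zeta_n$, the first identity reads $T_n=(\zeta_n)_++\int S'_-+o(\sqrt\epsilon)$, where the subscripts denote positive and negative parts. We have $0\le\sqrt nS'_-\le\theta$. So deleting a nonzero observation changes $\int S'_-$ by at most $n^{-1/2}\int(\varphi\wedge\theta)$. By Efron–Stein, the standard deviation of $\int S'_-$ is at most $\sqrt\epsilon\int(\varphi\wedge\theta)$. Also $\zeta_n/\sqrt\epsilon$ converges to $\mathcal N(0,1)$ with its second moment. Hence
$$\liminf_n\sqrt{\mathsf{Var}(T_n)/\epsilon}\ge\sqrt{\tfrac12-\tfrac1{2\pi}}-\int(\varphi\wedge\theta).\tag{18}$$

On the Gaussian side, $\iint|\mathsf{Cov}(B'(x),B'(y))|\,dx\,dy\le\epsilon+\epsilon^2$. By (3), both $|\zeta|$ and $\|B'\|_1$ have variance at most $(1-2/\pi)(\epsilon+\epsilon^2)$. Further,
$$0\le\mathsf{Cov}(\zeta,B'(x))\le\epsilon\,\mu*\varphi(x)\le\epsilon R^{-d}.$$
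On $[0,R]^d$ we have $\mathsf{Var}(B'(x))\ge c\epsilon R^{-d}$ for large $R$, so the correlation of $\zeta$ and $B'(x)$ there is $O(R^{-d/2})$. The mass of $\mu*\varphi$ outside this cube tends to zero. Thus (3) gives $\mathsf{Cov}(|\zeta|,\|B'\|_1)=o(\epsilon)$, and by (17),
$$\limsup_n\sqrt{\mathsf{Var}(L_P)/\epsilon}\le\sqrt{\tfrac12-\tfrac1\pi}.\tag{19}$$
The distance $\mathsf W_2$ dominates the difference of standard deviations. For small $\theta$ and large $n$, (18) and (19) give $\mathsf W_2(T_n-\mathbb ET_n,L_P)\ge\sqrt\epsilon/10$.

**Step 3: Remaining lower bounds.** For the same $P$ and large $n$,
$$\mathbb ET_n\le\tfrac12\sqrt\epsilon+\sqrt n\,\epsilon\le2\sqrt n\,\epsilon,\qquad\mathbb E\|B\|_1\ge c\sqrt{\epsilon R^d}-\sqrt\epsilon\ge(c\theta^{-1/2}-1)\sqrt n\,\epsilon.$$
For small $\theta$, the means of $T_n$ and $\frac12\|B\|_1$ thus differ by at least $\sqrt n\,\epsilon=\theta n^{-(s-d)/(2(s+d))}$.

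Finally, let $P$ be uniform on two fixed points. Then $T_n$ lies in a lattice of span proportional to $n^{-1/2}$, and $\frac12\|B\|_1$ is half-normal. The expected distance of a half-normal variable to any translate of this lattice is at least a constant times $n^{-1/2}$. This proves both lower bounds for bounded support. ∎

### D. Proof of Corollary 1

By (6), $\alpha_n\to0$. It therefore suffices to show that $L_P\xrightarrow{d}\mathcal N(0,V_d)$ as $\sigma\to0$. Let $f$ be the density of $P$ and $\rho$ the correlation function of $B$. We have
$$\kappa(x,y)=\varphi_{\sqrt2\sigma}(x-y)\,(f*\varphi_{\sigma/\sqrt2})\big(\tfrac{x+y}2\big)-q(x)q(y).\tag{20}$$
At each Lebesgue point $x$ of $f$, for fixed $t,t'$,
$$q(x+\sigma t)\to f(x),\qquad\sigma^d\kappa(x+\sigma t,x+\sigma t')\to f(x)\varphi_{\sqrt2}(t-t').$$
If also $f(x)>0$, then $x+\sigma t$ eventually belongs to
$$E=\big\{y:\|y\|\le1/\sigma,\ q(y)\le\sigma^{d/4}\sqrt{v(y)}\big\}.$$
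Since $q\to f$ in $L^1$, we get $\int_{E^c}q\to0$. By (5), we may restrict the integral defining $L_P$ to $E$.

Write $B(x)=\sqrt{v(x)}\,W(h_x)$, with $W$ isonormal on $L^2(P)$ and $\|h_x\|=1$. The restricted variable is $\frac12\sum_{k\ge2}a_kI_k(g_k)$, where $I_k$ is the multiple Wiener integral and $g_k=\int_E\sqrt{v(x)}\,h_x^{\otimes k}dx$. By (4),
$$\|g_k\|^2=\iint_{E\times E}\sqrt{v(x)v(y)}\,\rho(x,y)^k\,dx\,dy\le2.$$

Where $\rho<0$, (20) gives $|\kappa(x,y)|\le q(x)q(y)$ and hence $|\rho|\le\sigma^{d/2}$. That region contributes at most $\sigma^{d/2}$. Where $\rho\ge0$, substitute $y=x+\sigma t$. The integrand is then dominated by $\varphi_{\sqrt2}(t)(f*\varphi_{\sigma/\sqrt2})(x+\sigma t/2)$, which converges in $L^1(dx\,dt)$ by Scheffé's lemma. Generalized dominated convergence gives
$$\|g_k\|^2\to(4\pi)^{-d/2}\int e^{-k\|t\|^2/4}dt=k^{-d/2}.$$

For $x\in E$, (4) gives $\int_E|\rho(x,y)|\sqrt{v(y)}\,dy\le2\sigma^{d/4}$. By Schur's test, each Gram kernel $\rho^j$, $j\ge1$, has operator norm at most $2\sigma^{d/4}$ on $L^2(E,\sqrt v\,dx)$. By Cauchy–Schwarz, the same bound holds for $g_k$ as an operator between the $j$-th and $(k-j)$-th tensor powers of $L^2(P)$. Hence the contractions satisfy $\|g_k\otimes_jg_k\|\le2\sigma^{d/4}\|g_k\|\to0$ for $1\le j<k$.

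Thus the variance of each chaos converges, all contractions vanish in the limit, and the variance tails are uniformly bounded by those of $\sum_k k!a_k^2$. These are the hypotheses of the CLT for chaos expansions [16, Theorem 6.3.1]. It gives a normal limit with variance $\frac14\sum_kk!a_k^2k^{-d/2}=V_d$. ∎

## Appendix: Auxiliary Gaussian Couplings

The first lemma uses the one-dimensional identity behind Talagrand's inequality [11]. Recall that $\psi(u)=u-1-\log u\ge0$.

**Lemma 2** (Poisson counts). *Let $\lambda>0$, let $N\sim\mathrm{Poisson}(\lambda)$, and let $U$ be independent and uniform on $[-\frac12,\frac12)$. Let $\tau$ be the increasing map sending $\xi\sim\mathcal N(0,1)$ to the law of $(N+U-\lambda)/\sqrt\lambda$. Then, for an absolute constant $C$,*
$$\tfrac12\mathbb E(\tau(\xi)-\xi)^2+\mathbb E\psi(\tau'(\xi))\le C/\lambda.$$

*Proof.* The map $\tau$ is continuous and piecewise $C^1$, with $\tau'>0$. We have $\mathbb E\xi\tau(\xi)=\mathbb E\tau'(\xi)$ and $\mathbb E\tau(\xi)^2=1+1/(12\lambda)$. Comparing differential entropies gives $\mathbb E\log\tau'(\xi)=\mathrm{Ent}(N)-\frac12\log(2\pi e\lambda)$, where $\mathrm{Ent}$ is Shannon entropy. The left side therefore equals
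$$\frac1{24\lambda}+\frac12\log(2\pi e\lambda)-\mathrm{Ent}(N).$$
For bounded $\lambda$, use $\mathrm{Ent}(N)\ge0$. For large $\lambda$, use $\mathrm{Ent}(N)=\frac12\log(2\pi e\lambda)+O(1/\lambda)$ [17]. ∎

The next lemma is a variant of known Wasserstein CLTs. The bound in [13] allows any covariance but has a logarithmic factor. Bounds without that factor appear in [12] for identity covariance and in [14] in coordinatewise form. We prove the form needed here, following the exchangeable-pair interpolation approach of Bonis [12].

**Lemma 3** (Smoothed sums). *Let $Y_1,Y_2,\dots$ be i.i.d. centered vectors in $\mathbb R^k$. Suppose that $(Y_1-Y_2)(Y_1-Y_2)^\top\preceq\Gamma$ almost surely, where $\Gamma$ is deterministic and $\operatorname{tr}\Gamma\le1$. Let $V=\sum_{i\le m}Y_i$ have covariance $\Sigma$. Let $G\sim\mathcal N(0,\Sigma)$ and $Z\sim\mathcal N(0,\mathrm I_k)$, with $V,G,Z$ independent. Then $\mathsf W_2(V+Z,G+Z)\le C$ for an absolute constant $C$.*

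*Proof.* For $0<t<1$, put
$$u=\sqrt{1-t},\qquad M=\mathrm I_k+t\Sigma,\qquad\zeta=\sqrt tG+Z\sim\mathcal N(0,M),\qquad F_t=uV+\zeta.$$
Let $\Delta_i=Y_i'-Y_i$, with independent copies $Y_i'$, and write $\Delta=\Delta_1$. Then $\|\Delta\|\le1$. For a symmetric matrix $R$ commuting with $\Sigma$,
$$m\,\mathbb E\langle\Delta,R\Delta\rangle^2\le m\,\mathbb E\langle R\Delta,\Gamma R\Delta\rangle=2\operatorname{tr}(\Gamma\Sigma R^2).\tag{21}$$

Let $f\in C_c^\infty(\mathbb R^k)$ and $g_i(s)=\nabla^2f(F_t+su\Delta_i)[\Delta_i,\Delta_i]$. Exchanging $Y_i$ and $Y_i'$ gives
$$\mathbb E\langle V,\nabla f(F_t)\rangle=\frac u2\sum_i\int_0^1\mathbb Eg_i(s)\,ds,\qquad\mathbb Eg_i(1)=\mathbb Eg_i(0).$$
Set $T=\frac12\sum_i\Delta_i\Delta_i^\top-\Sigma$, which is centered. Gaussian integration by parts and the trapezoid formula yield
$$2\frac{d}{dt}\mathbb Ef(F_t)=-\mathbb E\operatorname{tr}\big(T\nabla^2f(F_t)\big)+\frac{u^2}4\sum_i\int_0^1s(1-s)\,\mathbb E\nabla^4f(F_t+su\Delta_i)[\Delta_i^{\otimes4}]\,ds.\tag{22}$$
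We write each term as $\mathbb E\langle\eta,\nabla f(F_t)\rangle$, for a random vector $\eta$ that does not depend on $f$.

For the first term, let $Q=\int_0^\infty e^{-rM}Te^{-rM}dr$, so that $MQ+QM=T$. Integration by parts in $\zeta$ shows that we may take $\eta=-2Q\zeta$. By independence of the $\Delta_i$ and (21),
$$\mathbb E\|Q\zeta\|^2=\frac12\int_0^\infty\mathbb E\|e^{-rM/2}Te^{-rM/2}\|_{\mathrm{HS}}^2\,dr\le\frac14\int_0^\infty\operatorname{tr}(\Gamma\Sigma e^{-2rM})\,dr\le\frac1{8t}.$$

For the second term, put $\Delta^r=e^{-rM^{-1}}\Delta$. Differentiating in $r$ gives
$$\nabla^4f[\Delta^{\otimes4}]=4\int_0^\infty\nabla^4f[M^{-1}\Delta^r,\Delta^r,\Delta^r,\Delta^r]\,dr.$$
For fixed vectors $h,b$ with $\|M^{-1/2}h\|\le1$ and a test function $g$, we have $\mathbb E\,\partial_b^3g(\zeta+h)=\mathbb E[g(\zeta)\Xi]$, where
$$\Xi=\frac{d^3}{dy^3}\Big|_{y=0}\exp\Big(\langle M^{-1}(h+yb),\zeta\rangle-\tfrac12\|M^{-1/2}(h+yb)\|^2\Big),\qquad\|\Xi\|_2\le C\|M^{-1/2}b\|^3.$$
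Apply this conditionally on all $Y_i,Y_i'$, with $h=su\Delta_i$ and $b=\Delta_i^r$. The spectral theorem gives
$$\|M^{-1}\Delta^r\|\le r^{-1/2}\|M^{-1/2}\Delta^{r/2}\|,\qquad\|M^{-1/2}\Delta^r\|\le\|M^{-1/2}\Delta^{r/2}\|.$$
The second term of (22) therefore has the required form, with
$$\|\eta\|_2\le C\Big\|\sum_i\chi(\Delta_i)\Big\|_2,\qquad\chi(\Delta)=\int_0^\infty r^{-1/2}\langle\Delta,M^{-1}e^{-rM^{-1}}\Delta\rangle^2dr.$$
The inner product is at most $1\wedge r^{-1}$, so $\chi\le3$. By (21), $m\mathbb E\chi\le\sqrt{2\pi}\operatorname{tr}(\Gamma\Sigma M^{-3/2})$. By independence, $\|\sum_i\chi(\Delta_i)\|_2\le m\mathbb E\chi+\sqrt{3m\mathbb E\chi}$.

Conditioning the two vectors $\eta$ on $F_t$, we find that the laws of $F_t$ solve a continuity equation. Its velocity field has $L^2$ norm at most
$$C\big(t^{-1/2}+\operatorname{tr}(\Gamma\Sigma(\mathrm I_k+t\Sigma)^{-3/2})\big).$$
For a weakly continuous solution of the continuity equation, the time integral of this norm bounds the $\mathsf W_2$ distance between the endpoints [18, Theorem 8.3.1]. Since $\int_0^1\Sigma(\mathrm I_k+t\Sigma)^{-3/2}dt\preceq2\mathrm I_k$, the lemma follows. ∎

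**Lemma 4** (One cube). *Let $\mu$ be a probability measure on $[0,1)^d$ and $m\ge0$. Then i.i.d. $X_1,\dots,X_m\sim\mu$ and $B_\mu$ can be coupled so that, for all $x$,*
$$\Big\|\sum_{i\le m}\big(\varphi(x-X_i)-\mu*\varphi(x)\big)-\sqrt m\,B_\mu(x)\Big\|_2\le Ce^{-\|x\|^2/4}.$$

*Proof.* For multi-indices $\iota\in\mathbb N_0^d$, set $\gamma_\iota=2^{-|\iota|-d}$, so that $\sum_\iota\gamma_\iota=1$. Let $\Psi(y)=(\gamma_\iota y^\iota)_\iota\in\ell^2$. By Cauchy's estimate on the polydisc of radius $4$, the coefficient of $y^\iota$ in $\varphi(x-y)$ is at most $C4^{-|\iota|}e^{-\|x\|^2/4}$ in absolute value. Hence
$$\varphi(x-y)=\langle a(x),\Psi(y)\rangle,\qquad\|a(x)\|\le Ce^{-\|x\|^2/4}.$$
We may take $B_\mu(x)=\langle a(x),G\rangle$, where $G$ is a centered Gaussian vector in $\ell^2$ with the covariance of $\Psi(X_1)$.

Let $V=\sum_i(\Psi(X_i)-\mathbb E\Psi(X_i))$. Choose a projection $\Pi$ onto finitely many coordinates such that the omitted parts of $V$ and $\sqrt mG$ each have $L^2$ norm at most one. The $\iota$-th coordinate of $\Psi(y)-\Psi(y')$ is at most $\gamma_\iota$ in absolute value. By Cauchy–Schwarz, Lemma 3 thus applies to $\Pi V$ with $\Gamma=\operatorname{diag}(\gamma_\iota)$.

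Extend the resulting coupling to the sample and to $G$ by conditional distributions. It satisfies
$$\|\Pi V+Z-\sqrt m\,\Pi G-Z'\|_2\le C,$$
where $Z$ and $Z'$ are each standard Gaussian on the range of $\Pi$. For every $a\in\ell^2$, both $\langle a,Z\rangle$ and $\langle a,Z'\rangle$ have $L^2$ norm at most $\|a\|$. It follows that $\|\langle a,V-\sqrt mG\rangle\|_2\le(C+4)\|a\|$. Take $a=a(x)$. ∎
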